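# Entropy and Coordinate Cubes: One Logarithm Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelson and Vershynin proved that, at fixed separation, the entropy of a subset of a product of copies of a finite quasi-metric space $T$ is at most a constant times $\log^2|T|$ times its VC dimension. Here the dimension is defined by exact coordinate cubes. We show that the exponent 2 cannot be replaced by 1, or by any number smaller than $1.372$, even for sets of dimension one. On the real line, we show that it cannot be smaller than $20/19$, even if any fixed loss of scale is allowed. We also prove that any exponent below 2 for general $T$ would yield lower bounds beyond the square root for linear simultaneous-messages protocols over $\mathbb F_3$. The optimal exponent is not determined.

## 1 Introduction

Combinatorial dimensions are useful in Learning Theory largely because they give entropy bounds that do not depend on the size of the sample. The model is Dudley's estimate: an $\varepsilon$-separated Boolean class of VC dimension $v$ has entropy at most $Cv\log(2/\varepsilon)$. This article concerns the price of passing from two values to a large finite alphabet.

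Mendelson and Vershynin [10] gave a general answer, using a counting method of Alon, Ben-David, Cesa-Bianchi and Haussler [2]. Let $T$ be a finite set with a *quasi-metric*, that is, a symmetric function $d\ge0$ that vanishes on the diagonal. Call $a,b\in T$ *separated* if $d(a,b)>0$. For $A\subset T^n$, let $\mathrm{VC}(A)$ be the largest size of a set $\sigma$ of coordinates for which the projection $P_\sigma A$ contains a cube $\prod_{i\in\sigma}\{a_i,b_i\}$ with every pair $a_i,b_i$ separated. The parameter $\mathrm{VC}(A,t)$ is defined by requiring $d(a_i,b_i)\ge t$ instead.

Theorem 4 of [10] states that if any two distinct points of $A$ are separated on at least $\varepsilon n$ coordinates, then

$$\log|A|\le C\log^2(|T|/\varepsilon)\cdot \mathrm{VC}(A).\tag{1}$$

The other entropy estimates of [10] are derived from (1).

There are good reasons to suspect that the square is an artifact of the proof.

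- When all distinct points of $T$ are separated, $\mathrm{VC}(A)$ is the Natarajan dimension. The Sauer-type lemmas of [9, 12] and a random choice of coordinates then give (1) with one logarithm.
- The main consequence of (1), the bound on $L_2$ entropy by the fat-shattering dimension, was soon proved with one logarithm [11], and was refined further in [15].
- At fixed $\varepsilon$, one logarithm suffices for subgroups of $T^n$ when $T$ is abelian and $d$ is translation invariant (see the end of Section 2).

Squared logarithms are known to occur in sup-norm entropy, through partial concept classes and the Alon–Saks–Seymour problem [1, 3, 13]. Those examples have a bounded alphabet and rely on differences in very few coordinates. For fixed $\varepsilon$ we know of no earlier lower bound beyond the obvious order $\mathrm{VC}(A)\log|T|$.

Our first result shows that the obvious order is wrong by a power of $\log|T|$. Put

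$$\kappa=2-\log_2(1+\sqrt2)=0.7284\ldots,\qquad 1/\kappa=1.3727\ldots$$

**Theorem 1.** *Let $0<\varepsilon<1$ and $0<\gamma<1/\kappa$. For every integer $q\ge q_0(\varepsilon,\gamma)$ there is a quasi-metric space $T$ with $q$ points and distances in $\{0,1\}$ for which the following holds. For every integer $v\ge1$ there are $n$ and $A\subset T^n$ such that any two distinct points of $A$ are separated on at least $\varepsilon n$ coordinates,*

$$\mathrm{VC}(A)\le v\qquad\text{and}\qquad \log|A|\ge v\log^\gamma q .$$

One might attribute this to the absence of the triangle inequality. However, the phenomenon persists, with a smaller exponent, on the real line. The example is a small perturbation of the entire discrete cube.

**Theorem 2.** *Let $0<\eta<1/4$, and let $p\ge p_0(\eta)$ and $v\ge1$ be integers. There are $n\ge v\log^{20/19}p$ and a set $B=\{x_u: u\in\{0,1\}^n\}\subset\{1,\dots,p\}^n$ such that*

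$$\|x_u-pu\|_\infty\le\eta p\quad\text{for every }u,\qquad\text{and}\qquad \mathrm{VC}(B,\eta p)\le v .$$

*Consequently, for every $0<\varepsilon<1/2$ there is $A\subset B$ with*

$$\log|A|\ge c(\varepsilon)\,v\log^{20/19}p$$

*in which any two distinct points satisfy $|x(i)-y(i)|\ge(1-2\eta)p$ on at least $\varepsilon n$ coordinates.*

Thus, for $v=1$, the set $B$ shatters all its coordinates with nearly the largest possible margin, while none of its planar coordinate projections contains an axis-parallel rectangle with both sides at least $\eta p$. It follows that the real-valued estimates in Corollaries 1 and 2 of [10] also fail with one logarithm. This is consistent with [11], where cubes are replaced by the weaker requirement of shattering.

Both constructions exclude rectangles in the same way. We arrange that, on every planar projection, a product $s(a)t(b)$ is a sum of a function of $a$ and a function of $b$. Taking the alternating sum over the corners of a rectangle then gives

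$$(s(a)-s(a'))(t(b)-t(b'))=0.$$

This observation is familiar from the CHSH inequality [8]. The difficulty is to obtain such an identity for all pairs of coordinates at once, over a small alphabet. For that we use ideas from simultaneous-messages communication, due to Babai, Gál, Kimmel and Lokam [6], Ambainis and Lokam [5], and Pudlák, Rödl and Sgall [14].

We do not close the gap between $1/\kappa$ and 2. We do show that lowering the exponent in (1) by any amount would beat the square-root lower bound for a class of linear simultaneous-messages protocols.

The article is organized as follows. Section 2 treats abstract product spaces and proves Theorem 1. Section 3 proves Theorem 2 and derives its consequences for the fat-shattering dimension and for covering numbers. Section 4 contains the application to communication complexity.

The letters $C$ and $c$ denote positive constants, which are absolute unless a dependence is indicated. Logarithms are natural, and $H$ is the binary entropy function in bits. We use the standard estimates

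$$\sum_{j\le\tau a}\binom aj\le 2^{aH(\tau)}\quad(\tau\le 1/2),\qquad \binom ab\ge \frac{2^{aH(b/a)}}{a+1}.\tag{2}$$

## 2 Lower bounds in abstract product spaces

The points of our set will be encodings of functions on a finite group. The encoding allows any two coordinates, taken together, to evaluate the function at several points.

**Definition 1.** Let $G$ be a finite abelian group. An *addressing scheme of cost $k$* on $G$ consists of linear maps $L_y:\mathbb F_3^G\to\mathbb F_3^k$ and linear functionals $\alpha_{y,z}$ on $\mathbb F_3^k$ such that

$$f(y+z)=\alpha_{y,z}(L_yf)+\alpha_{z,y}(L_zf)\tag{3}$$

for all $y,z\in G$ and all $f:G\to\mathbb F_3$.

The main step converts any such scheme into a large separated set of dimension one.

**Theorem 3.** *There is an absolute constant $N_0$ with the following property. Let $G$ be an abelian group of order $N\ge N_0$ with an addressing scheme of cost $k\le N/500$, and let $0<\varepsilon<1$. Then there are a space $T$ with a $\{0,1\}$-valued quasi-metric and a set $A\subset T^N$ such that*

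$$\log|T|\le C(\varepsilon)\,k\log N,\qquad \log|A|\ge N/200,\qquad \mathrm{VC}(A)=1,$$

*and any two distinct points of $A$ are separated on at least $\varepsilon N$ coordinates.*

We begin by choosing the functions to be encoded. Call $f\in\mathbb F_3^G$ *spread* if, for every $z\in G$,

$$|\{y\in G:\alpha_{y,z}(L_yf)=0\}|<2N/5 .$$

**Lemma 1.** *Under the assumptions of Theorem 3, there is a set $\mathcal F\subset\mathbb F_3^G$ of cardinality $\lceil e^{N/200}\rceil$ in which the difference of any two distinct elements is spread.*

**Proof.** Fix $z$ and consider the linear map $\Phi_zf=(\alpha_{y,z}(L_yf))_{y\in G}$. If $\Phi_zf=0$ and $L_zf=0$, then $f=0$ by (3). Hence $\dim\ker\Phi_z\le k$, and every vector has at most $3^k$ preimages under $\Phi_z$.

By Hoeffding's inequality, the proportion of vectors in $\mathbb F_3^G$ with at least $2N/5$ zero entries is at most $e^{-2N/225}$. Summing over $z$, the proportion of functions that are not spread is at most

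$$N3^ke^{-2N/225}\le e^{-N/200},$$

provided that $N_0$ is large enough. Note that $f$ is spread if and only if $-f$ is, and that $0$ is not spread. Choose the elements of $\mathcal F$ one at a time. Each choice excludes at most an $e^{-N/200}$ proportion of $\mathbb F_3^G$, so at least $e^{N/200}$ choices can be made. ∎

**Proof of Theorem 3.** Let $w=\lceil 50(\log N+8/(1-\varepsilon))\rceil$. Choose independent uniform elements $y_i^\rho\in G$, for $1\le i\le N$ and $1\le\rho\le w$, and abbreviate

$$L_i^\rho=L_{y_i^\rho},\qquad \alpha_{ij}^\rho=\alpha_{y_i^\rho,\,y_j^\rho}.$$

Given a spread function $f$ and indices $i\ne j$, say that $j$ *blocks* $i$ if $\alpha_{ij}^\rho(L_i^\rho f)=0$ for at least $w/2$ values of $\rho$. Conditionally on $(y_j^\rho)_\rho$, these $w$ equalities are independent events, each of probability less than $2/5$. By Hoeffding's inequality, the conditional probability that $j$ blocks $i$ is at most $e^{-w/50}$.

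The first step is to show that few indices are blocked. Suppose that more than $(1-\varepsilon)N$ are, and select a blocker $j(i)$ for each blocked $i$. For a uniformly random set $U\subset\{1,\dots,N\}$, the event that $i\in U$ and $j(i)\notin U$ has probability $1/4$. Hence there is a set $S$ with $|S|\ge(1-\varepsilon)N/4$, each element of which is blocked by an index outside $S$.

Now fix a set $S$ of at least this size and condition on all $y_j^\rho$ with $j\notin S$. The events "$i$ is blocked by an index outside $S$", for $i\in S$, are then independent. Each has probability at most

$$Ne^{-w/50}\le e^{-8/(1-\varepsilon)}.$$

They therefore all occur with probability at most $e^{-2N}$.

There are at most $2^N$ sets $S$, and at most $|\mathcal F|^2\le e^N$ differences of elements of the set $\mathcal F$ from Lemma 1. Since $2^Ne^Ne^{-2N}<1$, we can fix the $y_i^\rho$ so that, for any distinct $f,f'\in\mathcal F$, at least $\varepsilon N$ indices are not blocked for $f-f'$.

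The next step is to define the space and the set. Let

$$T=\{1,\dots,N\}\times(\mathbb F_3^k)^w\times(\mathbb F_3^k)^w .$$

Put $d\big((i,\xi,\zeta),(i',\xi',\zeta')\big)=1$ if $i=i'$ and, for every $j\ne i$,

$$|\{\rho:\alpha_{ij}^\rho(\xi_\rho)\ne\alpha_{ij}^\rho(\xi'_\rho)\}|>w/2.\tag{4}$$

Otherwise put $d=0$. This is a quasi-metric. With $f^2$ denoting the pointwise square, set

$$x_f(i)=\big(i,\ (L_i^\rho f)_{\rho},\ (L_i^\rho (f^2))_{\rho}\big),\qquad A=\{x_f:f\in\mathcal F\}.$$

For $f\ne f'$, the points $x_f$ and $x_{f'}$ are separated on coordinate $i$ exactly when $i$ is not blocked for $f-f'$. This gives the required separation, and shows that $|A|=|\mathcal F|$ and $\mathrm{VC}(A)\ge1$. Also,

$$\log|T|=\log N+2kw\log3\le C(\varepsilon)\,k\log N.$$

Finally, suppose that $\{a,a'\}\times\{b,b'\}\subset P_{\{i,j\}}A$, where $i\neq j$ and both pairs are separated. For each $\rho$, define functions of the $i$-th and $j$-th coordinates by

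$$s_\rho(i,\xi,\zeta)=\alpha_{ij}^\rho(\xi_\rho),\qquad \bar s_\rho(i,\xi,\zeta)=\alpha_{ij}^\rho(\zeta_\rho),$$

$$t_\rho(j,\xi,\zeta)=\alpha_{ji}^\rho(\xi_\rho),\qquad \bar t_\rho(j,\xi,\zeta)=\alpha_{ji}^\rho(\zeta_\rho).$$

Applying (3) to $f$ and to $f^2$, we see that every $x\in A$ satisfies

$$\big(s_\rho(x(i))+t_\rho(x(j))\big)^2=\bar s_\rho(x(i))+\bar t_\rho(x(j)).$$

The alternating sum of this identity over the four corners gives, for every $\rho$,

$$2\big(s_\rho(a)-s_\rho(a')\big)\big(t_\rho(b)-t_\rho(b')\big)=0\quad\text{in }\mathbb F_3 .$$

By (4), each of the two differences is nonzero for more than half of the values of $\rho$. For some $\rho$ both are nonzero, a contradiction. Thus $\mathrm{VC}(A)=1$. ∎

It remains to find a cheap scheme. The next lemma is the protocol of Ambainis and Lokam [5], which refines that of [6]. We need a linear version in odd characteristic, so we include the proof.

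**Lemma 2.** *For $r\ge1$, the group $\mathbb Z_2^r$ has an addressing scheme of cost at most $Cr^2\,2^{\kappa r}$.*

**Proof.** We may assume that $r$ is large. Identify the group with $\{0,1\}^r\subset\mathbb F_3^r$ and write $\oplus$ for its operation. Put $\tau=1-1/\sqrt2$ and $s=\lfloor\tau r\rfloor$.

The group can be covered by $R=\lceil r2^r/\binom rs\rceil$ Hamming spheres of radius $s$, because $R$ random spheres miss a given point with probability at most $e^{-r}<2^{-r}$. For each center $o$ of this cover, consider the polynomial

$$Q_{o,f}(y,y')=\sum_{Z\subset\{1,\dots,r\},\ |Z|=s}f(o\oplus 1_Z)\prod_{l\in Z}(y_l-y'_l).$$

It is multilinear of degree at most $s$, and it depends linearly on $f$. Write $Q_{o,f}=Q'_{o,f}+Q''_{o,f}$, where $Q'_{o,f}$ collects the monomials of degree at most $s/2$ in $y'$. Then $Q''_{o,f}$ has degree at most $s/2$ in $y$.

Let $L_yf$ list, for all centers $o$, the coefficients of $Q'_{o,f}(y,\cdot)$ and of $Q''_{o,f}(\cdot,y\oplus o)$. By (2), their number is at most

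$$2R\,2^{rH(\tau/2)}\le Cr^2\,2^{r(1-H(\tau)+H(\tau/2))}=Cr^2\,2^{\kappa r}.$$

Given $y$ and $z$, choose a center $o$ at distance $s$ from $y\oplus z$. Then $y$ and $z\oplus o$ differ on a set $Z$ of exactly $s$ coordinates, and only this set contributes to $Q_{o,f}(y,z\oplus o)$. Therefore

$$\pm f(y\oplus z)=Q'_{o,f}(y,z\oplus o)+Q''_{o,f}(y,z\oplus o),$$

where the sign does not depend on $f$. It follows that

$$f(y\oplus z)=a_{y,z}(L_yf)+b_{y,z}(L_zf)$$

for some linear functionals $a_{y,z}$ and $b_{y,z}$. The functionals $\alpha_{y,z}=(a_{y,z}+b_{z,y})/2$ satisfy (3). ∎

**Proof of Theorem 1.** Fix $\gamma<\gamma'<1/\kappa$, and let $N$ be the power of two with $\log^{\gamma'}q\le N<2\log^{\gamma'}q$. For large $q$, Lemma 2 allows us to apply Theorem 3 with $\sqrt\varepsilon$ in place of $\varepsilon$. We obtain a space $T$ and a set $A_0\subset T^N$ with

$$\log|T|\le C(\varepsilon)N^\kappa\log^3N\le\log q .$$

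Add points at distance zero from all others until $|T|=q$.

Let $A\subset A_0^v\subset T^{Nv}$ be a maximal set in which any two distinct elements differ in at least $\sqrt\varepsilon\,v$ of the $v$ blocks. Any two such elements are separated on at least $\varepsilon Nv$ coordinates. By maximality,

$$|A|\cdot2^v|A_0|^{\sqrt\varepsilon\,v}\ge|A_0|^v.$$

Hence, for $q\ge q_0(\varepsilon,\gamma)$,

$$\log|A|\ge v\big((1-\sqrt\varepsilon)N/200-\log2\big)\ge v\log^\gamma q .$$

A cube with separated sides can use at most one coordinate from each block, so $\mathrm{VC}(A)\le v$. ∎

**Remark.** Some nonlinear operation, such as $f\mapsto f^2$, is necessary. Suppose that $T$ is an abelian group, $d$ is translation invariant, and $A$ is a nontrivial subgroup of $T^n$ whose distinct points are separated on at least $\varepsilon n$ coordinates. Then

$$\log|A|\le\varepsilon^{-1}\,\mathrm{VC}(A)\log|T|.$$

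Indeed, let $s$ be the largest integer with $|T|^s<|A|$, and choose coordinates $i_0,\dots,i_s$ independently and uniformly. For each $l$, select a nonzero $x_l\in A$ that vanishes at all $i_j$ with $j\ne l$, making the selection a function of these coordinates alone. With probability at least $\varepsilon$, the value $x_l(i_l)$ is separated from $0$.

For some outcome this holds for at least $\varepsilon(s+1)$ indices $l$. The corresponding coordinates are distinct, and the subset sums of these $x_l$ project onto a cube with separated sides. The claim follows because $|A|\le|T|^{s+1}$.

## 3 Fat-shattering dimension and coordinate cubes

On the real line we cannot design the separation relation. Each symbol will lie in one of two clusters, and the only information supplied by separation is that two symbols lie in different clusters. The product in our identity must therefore be the product of the cluster indicators themselves.

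**Definition 2.** Let $V$ be a finite set and $\mathbb F$ a finite field. A *splitting of cost $b$* for $E\subset V\times V$ consists of maps $\lambda_i$ on $\{0,1\}^V$, for $i\in V$, each taking at most $2^b$ values, and $\mathbb F$-valued functions $g_{ij},h_{ij}$ such that

$$u(i)u(j)=g_{ij}(\lambda_i(u))+h_{ij}(\lambda_j(u))\tag{5}$$

for all $(i,j)\in E$ and all $u\in\{0,1\}^V$. We call $\lambda_i(u)$ the *label* of $i$.

The labels $\lambda_i(u)=u$ have cost $|V|$. We need to save a power of $|V|$.

**Theorem 4.** *For every sufficiently large $n$, the set of all ordered pairs of distinct elements of $\{1,\dots,n\}$ has a splitting of cost $n^{19/20}$ over some prime field.*

The proof starts from an identity valid for a special family of pairs, and then covers all pairs by copies of that family.

The identity places the desired product in a sum whose other terms can be computed from a small part of $u$. Cancellation by such side information is used in [14]. The geometry of pairs with a common midpoint is close to the construction of induced matchings by Alon, Moitra and Sudakov [4]. The sum itself is split by degree, as in [6].

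Fix $m\ge1$ and a prime $\ell$ with $10m<\ell\le20m$. Let $V$ be the family of all subsets of $\{1,\dots,300m\}$, with the Hamming distance. Put $\Omega=\{1,\dots,170m\}$ and

$$X=\{I\subset\Omega:|I|=70m\},\qquad Y=\{J\subset\Omega:|J|=50m\},$$

$$E_0=\{(I,J)\in X\times Y: I\cap J=\emptyset\}.$$

Finally, set

$$k_X=2^{100mH(27/100)},\qquad k_Y=2^{120mH(33/120)}.$$

**Lemma 3.** *For every $u\in\{0,1\}^V$ one can attach a list of at most $k_X$ elements of $\mathbb F_\ell$ to each $I\in X$, and a list of at most $k_Y$ elements to each $J\in Y$, so that the following holds. For every $(I,J)\in E_0$, the product $u(I)u(J)$ is the sum of three fixed $\mathbb F_\ell$-valued functions: one of the list of $I$, one of the list of $J$, and one of the restriction of $u$ to the ball of radius $100m$ about $I$.*

**Proof.** Over $\mathbb F_\ell$, define $K(e)=\prod_{j=1}^{10m}(1-e/j)$. In variables $y=(y_l)_{l\in\Omega}$ and $z=(z_l)_{l\in\Omega}$, put

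$$Q_u(y,z)=\sum_{(I',J')\in E_0}u(I')u(J')\,K\Big(\sum_{l\in J'}y_l\Big)\prod_{l\in\Omega\setminus(I'\cup J')}(1-y_l-z_l).$$

The degree of $Q_u$ is at most $10m+50m=60m$.

Evaluate $Q_u$ at $(1_I,1_J)$, where $(I,J)\in E_0$. The factor $1-y_l-z_l$ becomes the indicator of $l\notin I\cup J$. Since $|I'\cup J'|=|I\cup J|$, the last product equals $1$ if $I'\cup J'=I\cup J$, and $0$ otherwise.

For a term with $I'\cup J'=I\cup J$, the argument of $K$ is $e=|I\cap J'|=|I\setminus I'|$, and $e\le|J'|=50m$. There are three cases.

- If $e=0$, then $(I',J')=(I,J)$ and the term is $u(I)u(J)$.
- If $1\le e\le10m$, then $K(e)=0$.
- If $e>10m$, then $|I\triangle I'|=2e\le100m$ and $|I\triangle J'|=120m-2e<100m$.

Consequently,

$$u(I)u(J)=Q_u(1_I,1_J)-R_{I,J}(u),\tag{6}$$

where $R_{I,J}(u)$ depends only on the values of $u$ within distance $100m$ of $I$.

Write $Q_u=Q'_u+Q''_u$, where $Q'_u$ collects the monomials of degree at most $27m$ in $z$. Then $Q''_u$ has degree at most $33m$ in $y$.

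Given $I\in X$, substitute $y=1_I$ in $Q'_u$, set $z_l=0$ for $l\in I$, and reduce using $z_l^2=z_l$. The result is a multilinear polynomial of degree at most $27m$ in $100m$ variables. By (2) it has at most $k_X$ coefficients, which form the list of $I$. They determine $Q'_u(1_I,1_J)$ for every $J\in Y$ disjoint from $I$.

In the same way, for $J\in Y$, the polynomial $Q''_u(\cdot,1_J)$ reduces to a multilinear polynomial of degree at most $33m$ in the $120m$ variables outside $J$. Its at most $k_Y$ coefficients form the list of $J$. The assertion now follows from (6). ∎

We also need a standard random covering argument, with control of the multiplicities.

**Lemma 4.** *Let a finite group act transitively on a set $W$ with $|W|\ge2$. Let $D\subset W\times W$ be an orbit and put $\Delta=|D|/|W|$. Suppose that $S_1,S_2\subset W$ and $\emptyset\ne D_0\subset D\cap(S_1\times S_2)$. Then there are group elements $\pi_1,\dots,\pi_R$ such that $D=\bigcup_\nu\pi_\nu D_0$ and, for $a=1,2$, every point of $W$ belongs to $\pi_\nu S_a$ for at most*

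$$C\,\frac{\Delta|S_a|}{|D_0|}\log|W|$$

*indices $\nu$.*

**Proof.** Choose $R=\lceil4(|D|/|D_0|)\log|W|\rceil$ independent uniform group elements. A given pair in $D$ is left uncovered with probability at most $|W|^{-4}$.

By transitivity, every point of $W$ occurs in exactly $\Delta$ pairs of $D$ in each position. Hence $|D_0|\le\Delta|S_a|$. The number of sets $\pi_\nu S_a$ that contain a given point is binomial with mean $\mu=R|S_a|/|W|$, and

$$4\log|W|\le\mu\le6\,\frac{\Delta|S_a|}{|D_0|}\log|W|.$$

By Chernoff's inequality, this number exceeds $3\mu$ with probability at most $e^{-\mu}\le|W|^{-4}$. The total probability of failure is at most $|W|^{-2}+2|W|^{-3}<1$. ∎

**Proof of Theorem 4.** We first construct a splitting for the set $E$ of ordered pairs in $V$ at distance $120m$. This set contains $E_0$ and is an orbit of the isometry group of $V$. We have

$$\Delta=\frac{|E|}{|V|}=\binom{300m}{120m},\qquad \frac{|E_0|}{|X|}=\binom{100m}{50m},\qquad \frac{|E_0|}{|Y|}=\binom{120m}{50m}.$$

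Take isometries $\pi_\nu$ from Lemma 4, applied with $D_0=E_0$, $S_1=X$ and $S_2=Y$. Let the label of $i\in V$ consist of:

- the restriction of $u$ to the ball of radius $100m$ about $i$;
- for every $\nu$ with $\pi_\nu^{-1}i\in X\cup Y$, the list that Lemma 3 attaches to $\pi_\nu^{-1}i$ for the function $u\circ\pi_\nu$.

Every pair in $E$ lies in some $\pi_\nu E_0$, and isometries preserve balls. By Lemma 3, these labels satisfy (5) on $E$. Their cost $b$ satisfies

$$\frac b\Delta\le \frac{2^{300mH(1/3)}}{\binom{300m}{120m}}+Cm\log\ell\left(\frac{k_X}{\binom{100m}{50m}}+\frac{k_Y}{\binom{120m}{50m}}\right).$$

By (2), the exponential rates at which the three fractions decay are

$$300\big(H(2/5)-H(1/3)\big)=15.79\ldots,$$

$$100\big(1-H(27/100)\big)=15.85\ldots,$$

$$120\big(H(5/12)-H(33/120)\big)=15.75\ldots$$

Thus $b\le Cm^3\Delta\,2^{-15.7m}$.

Next, apply Lemma 4 to the full symmetric group of $V$, with $D$ the set of all ordered pairs of distinct points, $D_0=E$ and $S_1=S_2=V$. We obtain at most $Cm|V|/\Delta$ permutations $\theta_\nu$ such that the sets $\theta_\nu E$ cover $D$. If $\lambda_i$ are the labels constructed for $E$, then

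$$\big(\lambda_{\theta_\nu^{-1}i}(u\circ\theta_\nu)\big)_\nu,\qquad i\in V,$$

are the labels of a splitting for $D$. Its cost is at most $Cm^4\,2^{284.3m}$.

Given $n$, take the least $m$ with $2^{300m}\ge n$. Identify $\{1,\dots,n\}$ with a subset of $V$, and extend each $u\in\{0,1\}^n$ by zero. For large $n$, the cost is at most

$$Cm^4\,2^{284.3m}\le2^{285(m-1)}\le n^{19/20}.\qquad∎$$

**Proof of Theorem 2.** Put $M=\lfloor\eta p\rfloor$ and $n_0=\lfloor(\log_2M)^{20/19}\rfloor$. For $p\ge p_0(\eta)$ we have $n_0\ge\log^{20/19}p$. Moreover, Theorem 4 gives a splitting on $\{1,\dots,n_0\}$ whose labels may be taken in $\{1,\dots,M\}$. Define

$$x_u(i)=(p-M)u(i)+\lambda_i(u),\qquad B_0=\{x_u:u\in\{0,1\}^{n_0}\}.$$

The number $x_u(i)$ lies in $\{1,\dots,M\}$ if $u(i)=0$, and in $\{p-M+1,\dots,p\}$ if $u(i)=1$. Thus $\|x_u-pu\|_\infty\le\eta p$, and $x_u(i)$ determines both $u(i)$ and $\lambda_i(u)$.

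Suppose that $\{a_0,a_1\}\times\{b_0,b_1\}\subset P_{\{i,j\}}B_0$, where $i\ne j$, $a_1-a_0\ge\eta p$ and $b_1-b_0\ge\eta p$. Each cluster has diameter less than $\eta p$. Hence $a_0,b_0$ lie in the lower cluster and $a_1,b_1$ in the upper one. By (5), there are field elements $g_0,g_1,h_0,h_1$ such that

$$st=g_s+h_t\qquad\text{for all }s,t\in\{0,1\}.$$

The alternating sum gives $1=0$. Therefore $\mathrm{VC}(B_0,\eta p)\le1$.

Let $n=vn_0$ and $B=B_0^v$, indexed by $\{0,1\}^n$ in the natural way. A cube with sides at least $\eta p$ uses at most one coordinate from each block, so $\mathrm{VC}(B,\eta p)\le v$.

Finally, let $U\subset\{0,1\}^n$ be a maximal set with pairwise Hamming distances at least $\varepsilon n$. By (2), $|U|\ge2^{(1-H(\varepsilon))n}$, and $A=\{x_u:u\in U\}$ has the required properties. ∎

We turn to the consequences. Recall that $\mathrm{fat}_t(B)$ is the largest size of a set $\sigma$ for which there are levels $(s_i)_{i\in\sigma}$ with the following property: for every $\sigma'\subset\sigma$, some $x\in B$ has $x(i)\ge s_i+t$ on $\sigma'$ and $x(i)\le s_i-t$ on $\sigma\setminus\sigma'$.

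For $B\subset\{1,\dots,p\}^n$ with $p\ge2$, one has

$$\mathrm{VC}(B,2t)\le\mathrm{fat}_t(B)\le C\log^2p\cdot\mathrm{VC}(B,2t).\tag{7}$$

The left inequality is noted in [10]. For the right one, apply (1) to points that realize a binary code of relative distance $1/4$ and exponential size on a shattered set, declaring two integers separated when they differ by at least $2t$.

If cubes with arbitrarily short sides are admitted, one logarithm suffices in (7), by the comparison of multiclass dimensions in [7]. Requiring long sides changes the order of magnitude.

**Corollary 1.** *Let $0<\eta<1/4$ and $p\ge p_0(\eta)$. There are $n$ and $B\subset\{1,\dots,p\}^n$ such that*

$$\mathrm{VC}(B,\eta p)=1\qquad\text{and}\qquad \mathrm{fat}_{(1/2-\eta)p}(B)=n\ge\log^{20/19}p .$$

**Proof.** Use Theorem 2 with $v=1$, and take all the levels equal to $p/2$. ∎

For an arbitrary set $A\subset B_\infty^n=[-1,1]^n$, let $N(A,\sqrt nB_2^n,t)$ be the least number of Euclidean balls of radius $t\sqrt n$ that cover $A$. Corollary 2 of [10] states that, for $0<t,\delta<1$,

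$$\log N(A,\sqrt nB_2^n,t)\le C\log^2\Big(\frac2{t\delta}\Big)\cdot\mathrm{VC}(A+\delta B_\infty^n,t/2).$$

The dependence on $\delta$ must be superlogarithmic, even for fixed $t$.

**Corollary 2.** *Let $p$ be a sufficiently large integer and put $\delta=1/(3p)$. For every integer $v\ge1$ there are $n$ and $A\subset B_\infty^n$ such that*

$$\mathrm{VC}(A+\delta B_\infty^n,1/8)\le v\qquad\text{and}\qquad \log N(A,\sqrt nB_2^n,1/4)\ge cv\log^{20/19}(1/\delta).$$

**Proof.** Take the separated set from Theorem 2 with $\eta=1/100$ and $\varepsilon=1/3$, and divide it by $p$ to obtain $A$. Distinct points of $A$ are at Euclidean distance at least $0.98\sqrt{n/3}>\sqrt n/2$. Hence the covering number equals $|A|$, which gives the second inequality.

Rounding each coordinate to the nearest multiple of $1/p$ maps $A+\delta B_\infty^n$ onto $A$. It takes a cube with sides at least $1/8$ in a projection of the former set to a cube with sides at least $1/8-2\delta\ge1/100$ in the same projection of $A$. Such a cube has dimension at most $v$. ∎

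## 4 Application: simultaneous messages

In the generalized addressing problem for an abelian group $G$ of order $N$, one player sees a function $f$ on $G$ and an element $y$. Another sees $f$ and an element $z$. Each sends a message to a referee, who knows $y$ and $z$ and must output $f(y+z)$.

An addressing scheme is a protocol for this problem in which the messages and the decoding are linear over $\mathbb F_3$. The classical lower bound on the message length is of order $\sqrt N$ [6, 14]. We know of no bound $N^{1/2+c}$ with $c>0$, even for linear protocols. Any reduction of the exponent in (1) would supply one over $\mathbb F_3$.

**Theorem 5.** *Fix $0<\varepsilon<1$ and $\gamma\ge1$. Suppose that there is a constant $C_0$ such that*

$$\log|A|\le C_0\log^\gamma|T|$$

*whenever $T$ is a finite quasi-metric space, $A\subset T^n$, $\mathrm{VC}(A)=1$, and distinct points of $A$ are separated on at least $\varepsilon n$ coordinates. Then every addressing scheme on an abelian group of order $N\ge N_0$ has cost*

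$$k\ge c(\varepsilon,\gamma,C_0)\,\frac{N^{1/\gamma}}{\log N}.$$

**Proof.** If $k>N/500$ there is nothing to prove. Otherwise, apply the hypothesis to the set given by Theorem 3. This yields

$$N/200\le C_0\big(C(\varepsilon)\,k\log N\big)^\gamma,$$

and the claim follows. ∎

With $\gamma=2$, which is allowed by (1), this recovers the square-root bound for addressing schemes up to a logarithm. Conversely, schemes of cost $N^{1/2+o(1)}$ on any sequence of abelian groups of growing order would show that the exponent 2 in (1) is optimal at every fixed separation. Unconditionally, the optimal exponent lies between $1.3727\ldots$ and $2$.
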